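# Sharp corners, uniform ergodicity and square integrable integrands for hit-and-run

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the rate of uniform ergodicity of hit-and-run on every convex body in $\mathbb R^d$, $d\ge2$. It equals $\max\{\beta,1-2\omega\}$, where $1-\beta$ is the $L_2$-spectral gap and $\omega$ is the smallest solid angle of the body. For polytopes with at most $m$ facets we find the least possible value of $\log(1/\omega)$ up to absolute constant factors. For $m\ge2d$ it has order $1+d/\log(m/d)$.

We then study the plain hit-and-run average, started uniformly in an inscribed unit ball, for integrands with $\|f\|_p\le1$, $p\ge2$. Over bodies of diameter at most $D$, where $D\ge8$, the worst-case number of steps for root mean square error $\varepsilon\le1$ is
$$\varepsilon^{-2}+\min\Big\{\frac p{p-2},\ \Big(\frac{D^d}{\varepsilon^2}\Big)^{1/3}\Big\},$$
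up to factors polynomial in $d$ and $D$. Thus the known polynomial bounds for $p>2$ fail at $p=2$, whatever the burn-in.

## 1. Introduction and results

Let $A\subset\mathbb R^d$, $d\ge2$, be a convex body, by which we mean a non-empty, bounded, open convex set. Let $\mu$ be the uniform distribution on $A$. We want to approximate $S(f)=\int_A f\,d\mu$.

The hit-and-run kernel $H$ chooses a uniformly distributed line through the current state and moves to a uniform point of the resulting chord. We fix $t\in[\frac12,1]$ and run a Markov chain $(X_j)_{j\ge1}$ with kernel
$$P=(1-t)I+tH.$$
This covers the usual chain and its lazy version. Put $\beta=\|P-S\|_{L_2\to L_2}$. If $A$ contains the open unit ball $B^d$, we choose $X_1$ uniformly in $B^d$ and set
$$S_{n,n_0}(f)=\frac1n\sum_{j=1}^nf(X_{j+n_0}),\qquad E_p(A,n,n_0)=\sup_{\|f\|_p\le1}\big(\mathbf E|S_{n,n_0}(f)-S(f)|^2\big)^{1/2}.$$

Rudolf [Ru] proved two kinds of explicit error bounds. For $p>2$ a spectral gap suffices. For hit-and-run this gives a cost polynomial in the dimension, with a burn-in that diverges as $p\downarrow2$. For $p=2$ his bound requires uniform ergodicity, that is,
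$$\Delta_n:=\sup_{x\in A}\|P^n(x,\cdot)-\mu\|_{\rm tv}\le M\alpha^n,\qquad n\in\mathbb N.$$
No polynomial estimate of $(1-\alpha)^{-1}$ was available, and he left this case open [Ru, Section 4.3].

This suggests two questions. Which geometric property of $A$ determines the best $\alpha$? And does that property affect the integration error, even though the chain starts in the inscribed ball?

Let $\alpha(A)=\limsup_n\Delta_n^{1/n}$. For $v\in\partial A$ let $C_v=\bigcup_{s>0}s(A-v)$ be the tangent cone. Its *solid angle* is $\omega(v)=\sigma(C_v)$, where $\sigma$ is the uniform distribution on the unit sphere. Put $\omega(A)=\inf_v\omega(v)\in(0,\frac12]$.

**Theorem 2.3.** *For every convex body $A$,*
$$\alpha(A)=\max\{\beta,\,1-2t\omega(A)\}.$$
*Moreover, $\Delta_n\ge(1-2t\omega(A))^n$ for all $n$.*

The cube has $\omega=2^{-d}$. One might hope that a better shaped polytope, or a suitable affine image, avoids such corners. The next result says how far this is possible. We write $a\prec b$ if $a\le cb$ with an absolute constant $c$, and $a\asymp b$ if also $b\prec a$.

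**Theorem 3.3.** *For $m>d\ge2$ let $\omega(d,m)$ be the supremum of $\omega(A)$ over polytopes $A\subset\mathbb R^d$ with at most $m$ facets. Then*
$$\log\frac1{\omega(d,m)}\asymp1+d\log\Big(1+\frac1{\log(m/d)}\Big).$$

Consequently, on polytopes a polynomial bound for $(1-\alpha)^{-1}$ requires $\exp(cd/\log d)$ facets for some $c>0$. Suitable polytopes with that many facets attain such a bound (Corollary 3.4).

For the second question, let $N_p(A,\varepsilon)$ be the least $n+n_0$ with $E_p(A,n,n_0)\le\varepsilon$. The burn-in may therefore be tuned to the body. Put $q=p/(p-2)$, with $q=\infty$ for $p=2$ and $q=1$ for $p=\infty$, and
$$\Psi(\varrho)=\varepsilon^{-2}+\min\{q,(\varrho^d/\varepsilon^2)^{1/3}\},\qquad \tau=\lceil2^{52}d^2D^2\rceil .$$

**Theorem 4.4.** *Let $d\ge2$, $p\in[2,\infty]$ and $\varepsilon\in(0,1]$.*

*(i) For $D\ge8$,*
$$\tau^{-19}\Psi(D)\le\sup\{N_p(A,\varepsilon): B^d\subset A,\ \operatorname{diam}A\le D\}\le\tau^4\Psi(D).$$

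*(ii) For $r>1$ and $D=2r$,*
$$\tau^{-19}\Psi(r)\le\sup\{N_p(A,\varepsilon): B^d\subset A\subset rB^d\}\le\tau^4\Psi(2r).$$

The class in (ii) is the one studied in [Ru]. For each fixed $r>1$, the algorithm analysed there needs exponentially many steps at $p=2$. The divergence of its cost like $p/(p-2)$ is also real, until the exponential term takes over. We have not optimized the powers of $\tau$.

Section 2 treats uniform ergodicity, Section 3 polytopes and Section 4 the integration error. Each ends with notes on the literature. The quoted results (A1)–(A5) are stated in the appendix.

## 2. Uniform ergodicity

### 2.1. Bodies and cones

Let $\operatorname{diam}A\le D$, and let $\ell(x,\theta)$ be the length of $A\cap(x+\mathbb R\theta)$. In polar coordinates one finds the symmetric density
$$H(x,dy)=\frac{2\,dy}{d\operatorname{vol}(B^d)\,\ell(x,y-x)\,|x-y|^{d-1}}. \tag{2.1}$$
Let $K_\delta(x,\cdot)$ be the restriction of $P(x,\cdot)$ to $\{y:|y-x|\ge\delta\}$. Since $\ell(x,y-x)\ge|x-y|$,
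$$K_\delta(x,\cdot)\le(D/\delta)^d\mu,\qquad K_\delta(x,A)\ge t\int\Big(1-\frac{2\delta}{\ell(x,\theta)}\Big)_+\sigma(d\theta). \tag{2.2}$$

Now translate a boundary point $v$ to the origin. Then $C=C_v$ is the increasing union of the sets $sA$. Let $H_C$ be the hit-and-run step in $C$, killed if the chord is unbounded, and put $Q=(1-t)I+tH_C$.

**Lemma 2.1.**

*(i) $Q$ is symmetric with respect to Lebesgue measure and commutes with dilations. Its mass is $Q(x,C)=1-2t\omega(v)$ for all $x\in C$.*

*(ii) $Q(x,U)\le P(x,U)$ for $x\in A$ and measurable $U\subset A$.*

*(iii) The norm of $Q$ on $L_2(C,dx)$ is at most $\beta$.*

*Proof.* Symmetry and dilation invariance follow from (2.1) for $C$. A chord of $C$ is unbounded exactly if its direction lies in $\overline C\cup-\overline C$. This has probability $2\omega(v)$, which proves (i). Part (ii) holds because chords of $A$ are contained in those of $C$.

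For (iii) it suffices to consider $f,g\ge0$ in $L_2(C,dx)$ with compact support in $C$. For small $\lambda$, the functions $f_\lambda=\lambda^{-d/2}f(\cdot/\lambda)$ and $g_\lambda$ are supported in $A$. With Lebesgue inner products and norms,
$$\langle Qf,g\rangle=\langle Qf_\lambda,g_\lambda\rangle\le\langle Pf_\lambda,g_\lambda\rangle\le\beta\|f\|\|g\|+\lambda^d\,\frac{\int f\int g}{\operatorname{vol}A}.$$
Let $\lambda\to0$. ∎

If $Q\neq0$, we call the Markov chain $(Y_j)_{j\ge0}$ with kernel $Q/(1-2t\omega(v))$ and $Y_0\sim\mu$ the *cone chain*.

### 2.2. The exact rate

The following lemma holds for any Markov kernel $P$ with stationary distribution $\mu$.

**Lemma 2.2.** *Let $P=K+K'$ with non-negative kernels such that $K(x,\cdot)\le\kappa\mu$ and $K'(x,A)\le\rho$ for all $x$. Then, for $n\ge1$ and $k\ge0$,*
$$\Delta_{n+k}\le\rho^n+\sqrt\kappa\,\beta^k\sum_{i=0}^{n-1}\rho^i\beta^{n-1-i}.$$

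*Proof.* Apply
$$P^n=(K')^n+\sum_{i<n}(K')^iKP^{n-1-i}$$
to $P^kg$, where $g=\mathbf 1_U-\mu(U)$. We have $|P^kg|\le1$ and $\|P^jg\|_2\le\beta^j$. By the Cauchy–Schwarz inequality, $|Kh|\le\sqrt\kappa\|h\|_2$ for every $h\in L_2$. ∎

**Theorem 2.3.** *For every convex body, $\alpha(A)=\max\{\beta,1-2t\omega(A)\}$ and $\Delta_n\ge(1-2t\omega(A))^n$ for all $n$.*

*Proof.* Let $v=0$ be a boundary point with $2t\omega(v)<1$, and let $s\in(0,1)$. Lemma 2.1 gives, for $\lambda\le1$,
$$\mathbf E\,P^n(\lambda Y_0,sA)\ge(1-2t\omega(v))^n\Pr(\lambda Y_0,\dots,\lambda Y_n\in sA).$$
The last probability tends to $1$ as $\lambda\to0$, while $\mu(sA)=s^d$. Letting $s\to0$ and optimizing over $v$ gives the bound on $\Delta_n$. By (A2) we also have $\alpha(A)\ge\beta$.

For the converse, let $F_\delta(x)$ be the integral in (2.2), defined for all $x\in\overline A$ with integrand zero where $\ell=0$. Since $A$ is open, Fatou's lemma shows that $\ell(\cdot,\theta)$, and then $F_\delta$, are lower semicontinuous. As $\delta\downarrow0$, the value $F_\delta(x)$ increases to $1$ on $A$ and to $2\omega(x)$ on $\partial A$.

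For $\eta>0$, the relatively open sets $\{F_\delta>2\omega(A)-\eta\}$ thus increase to the compact set $\overline A$. One of them must equal $\overline A$. Lemma 2.2 with $K=K_\delta$ now yields $\alpha(A)\le\max\{\beta,1-2t\omega(A)+\eta\}$. ∎

The lower bounds hold also for the essential supremum over $x$, since $\lambda Y_0$ has a density. By (A2), $\alpha(A)$ is therefore also the exact rate of $L_1$-exponential convergence.

### 2.3. Examples

**Smooth bodies.** If $\partial A$ is of class $C^1$ and $t=1$, then $\omega(A)=\frac12$ and $\alpha(A)=\beta$.

**The cube.** Let $A=(-1,1)^d$ and $t=1$. By (A1), $1-\beta\succ d^{-3}$. Hence $\alpha(A)=1-2^{1-d}$ for large $d$.

From any state, with probability $2^{1-d}$ one of $\pm\theta$ points away from the nearer facet in every coordinate. The chord then has length at least $1$. Apply Lemma 2.2 with $K=K_{1/d}$, $\rho=1-2^{1-d}(1-2/d)$ and $k=d^5$. Together with Theorem 2.3, this shows
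$$\Delta_n\to e^{-s}\qquad\text{if } d\to\infty\text{ and } n2^{1-d}\to s>0 .$$

**The Metropolis algorithm on a ball.** Consider the lazy Metropolis ball walk of [Ru, Section 4.1] on $rB^d$. Its target is log-concave with $L$-Lipschitz logarithm, and its radius is $\delta=\min\{1/L,r/\sqrt{d+1}\}$. By [Ru, Lemma 4.4, Corollary 4.6], the local conductance is at least $0.3$ and the gap is at least
$$g=\frac{1.69\cdot10^{-6}}{(d+1)\max\{r^2L^2,d+1\}}.$$
Let $K$ be the kernel of accepted moves. Its mass is at least $0.15/e>0.055$, and its density with respect to the target is at most $\kappa=(r/\delta)^de^{2Lr}$. Lemma 2.2 gives
$$\Delta_n\le21\sqrt\kappa\,(1-g)^n.$$
This is the polynomial rate asked for in [Ru, Section 4.3]. For this algorithm, [Ru, Theorem 3.45(i)] therefore covers $p=2$ with burn-in $n_0\prec g^{-1}\log\kappa$.

### 2.4. Notes and remarks

Uniform ergodicity of hit-and-run goes back to Smith [Sm]; see also Kaufman and Smith [KS]. Their estimates rest on a pointwise lower bound for the transition density. For the cube, (2.1) gives in this way $1-\alpha\ge(2\pi e)^{-d/2}$ up to polynomial factors.

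Lovász and Vempala [LV] proved rapid mixing from any interior point, with a bound that diverges logarithmically at the boundary. Warm-start and spectral gap bounds were improved by Chen and Eldan [CE], Zhang [Zh], and Kook and Vempala [KV]. These results do not bound the supremum $\Delta_n$.

The splitting in Lemma 2.2 is a classical quasi-compactness argument. Related splittings for Metropolis chains appear in [DLM]. We have not found the formula for $\alpha(A)$ in the literature.

## 3. Polytopes

Let $G$ be a standard Gaussian vector, so that $\omega(v)=\Pr(G\in C_v)$. For a polytope the smallest solid angle occurs at a vertex. The normal cone
$$C_v^\circ=\{y:\langle y,x\rangle\le0\text{ for all }x\in C_v\}$$
is generated by the outer normals of the facets through $v$. The normal cones of the vertices cover $\mathbb R^d$.

### 3.1. Large angles require many facets

If all angles are large, then every direction is close to the span of a few facet normals.

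**Lemma 3.1.** *Let $A$ be a polytope with $\omega(A)=e^{-s}$. Every unit vector is within distance $\frac12$ of a subspace spanned by at most $40s$ facet normals.*

*Proof.* Given a unit vector $u$, choose a vertex $v$ with $u\in C_v^\circ$. Let $\Pi$ be the nearest point map onto $C_v^\circ$. Moreau's decomposition gives $|\Pi G|=\operatorname{dist}(G,C_v)$. Hence $\mathbf E|\Pi G|^2\le2s$ by (A5).

Put $b=9\sqrt{2s}$ and $W=\Pi(bu+G)$. Let $k$ be the dimension of the face of $C_v^\circ$ that contains $W$ in its relative interior. The map $\Pi$ is $1$-Lipschitz and piecewise linear. Almost everywhere, its derivative is the orthogonal projection onto the span of that face. Gaussian integration by parts gives
$$\mathbf Ek=\mathbf E\langle G,W\rangle .$$
Since $bu\in C_v^\circ$, we have $\langle bu+G-W,bu-W\rangle\le0$. Thus
$$\mathbf E|W-bu|^2\le\mathbf E\langle G,W\rangle .$$
Finally, $W\in C_v^\circ$ implies
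$$\langle G,W\rangle\le\langle\Pi G,W\rangle\le|\Pi G|(b+|\Pi G|),$$
so that $\mathbf E\langle G,W\rangle\le20s$.

For some outcome we therefore have $k+|W-bu|^2\le40s$. Then $W/b$ lies in the span of $k$ facet normals, and $|W/b-u|^2\le40/162<\frac14$. ∎

### 3.2. Polytopes with large angles

**Lemma 3.2.** *For every $k\ge1$ there is a polytope $B^k\subset A_k\subset2B^k$ with at most $75^k$ facets and $\omega(A_k)\ge\frac14$.*

*Proof.* Let $\varphi$ be the piecewise linear interpolant of $s\mapsto s^2$ at the integers. Define
$$\Phi(x)=\sum_i\varphi(x_i)+\frac1k\sum_{i<j}\varphi(x_i-x_j),\qquad L=\{x\in\mathbb R^k:\Phi(x)\le51k\}.$$
Since $s^2\le\varphi(s)\le s^2+\frac14$, we have $|x|^2\le\Phi(x)\le2|x|^2+k$. So $L$ is a polytope with $5\sqrt k\,B^k\subset L\subset8\sqrt k\,B^k$. Let $A_k$ be the interior of $8\sqrt k\,L^\circ$, where $L^\circ$ is the polar body.

*The number of facets.* We count the vertices of $L$. Write a vertex as $x=y+u$ with $y\in\mathbb Z^k$ and $u\in[0,1)^k$.

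Suppose that the coordinates of $u$ take two distinct non-zero values. Varying these two values slightly gives a two-dimensional neighbourhood of $x$ on which $\Phi$ is affine. Then $\Phi$ is constant on a segment with midpoint $x$, which is impossible at a vertex.

Hence $u=0$, or $u=s\mathbf 1_I$ with $I\ne\emptyset$ and $0<s<1$. In the second case $\Phi$ is affine and non-constant in $s$, so $(y,I)$ determines $x$. The cubes $y+[0,1)^k$ are disjoint and lie in $9\sqrt k\,B^k$. Thus there are at most $2^k(9\sqrt{2\pi e})^k\le75^k$ vertices.

*The angles.* A vertex of $A_k$ corresponds to a facet $F$ of $L$. Its tangent cone is
$$\{g:\langle g,x\rangle<0\text{ for all }x\in F\}.$$
Since $\Phi$ is constant on $F$, each of its convex summands is affine there. So each $x_i$ and each $x_i-x_j$ stays between two consecutive integers on $F$. After a permutation of the coordinates,
$$F\subset y+\{u:1\ge u_1\ge\dots\ge u_k\ge0\}$$
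for some $y\in\mathbb Z^k$, and necessarily $|y|\ge4\sqrt k$. For $x\in F$ this gives
$$\langle G,x\rangle\le\langle G,y\rangle+\max_{0\le j\le k}(G_1+\dots+G_j).$$
The first term is below $-2\sqrt k$ with probability at least $\Pr(G_1>\frac12)>0.3$. By Lévy's maximal inequality, the second exceeds $2\sqrt k$ with probability at most $2\Pr(G_1>2)<0.05$. ∎

### 3.3. The largest possible smallest angle

**Theorem 3.3.** *For $m>d\ge2$,*
$$\log\frac1{\omega(d,m)}\asymp1+d\log\Big(1+\frac1{\log(m/d)}\Big).$$

*Proof.* The right-hand side has order $1+d/\log(m/d)$ if $m\ge2d$. It has order $d\log(2d/j)$ if $m=d+j$ with $j\le d$.

*Lower bound.* Let $A$ have at most $m$ facets, and write $\omega(A)=e^{-s}$, so $s\ge\log2$. Put $k=\lfloor40s\rfloor$ and suppose first that $k\le d/2$. The unit vectors within $\frac12$ of a given subspace of dimension at most $k$ have measure at most
$$\Pr(\chi_k^2\ge3\chi_{d-k}^2)\le\mathbf E\,e^{(\chi_k^2-3\chi_{d-k}^2)/6}\le(3/4)^{d/4}\le e^{-d/14},$$
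where the two chi-square variables are independent.

Lemma 3.1 therefore gives $(em/k)^k\ge\binom mk\ge e^{d/14}$. For $x=d/k$ this reads $x\le14(\log(em/d)+\log x)$, so $x\prec\log(em/d)$. Hence
$$s\succ\frac d{\log(em/d)}. \tag{3.1}$$
This also holds if $k>d/2$.

It remains to treat $m=d+j$ with $d/j$ larger than a suitable absolute constant. There are at most $\binom mj\le e^b$ vertices, where $b=j\log(2ed/j)$. So some normal cone $C_v^\circ$ has measure at least $e^{-b}$. Let $\psi\le\pi/2$ be the angular radius of a cap of the same measure. By (A3), $\sin^{d-1}\psi\ge e^{-b}$, and hence $\cos^2\psi\le4b/d$.

Every direction in $C_v$ has angular distance at least $\pi/2$ from $C_v^\circ$. By (A4) and (A3), $\omega(v)\le\cos^{d-1}\psi$. Thus
$$s\ge\frac{d-1}2\log\frac d{4b}\succ d\log\frac{2d}j.$$

*Upper bound.* Under Cartesian products, facet numbers add and smallest angles multiply.

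If $m\ge75d$, put $k=\lfloor\log(m/d)/\log75\rfloor$. Take a product of $\lceil d/k\rceil$ polytopes from Lemma 3.2, each of dimension at most $k$. It has at most $75^kd\le m$ facets and $\omega\ge4^{-\lceil d/k\rceil}$. If $2d\le m<75d$, take the cube.

If $m=d+j<2d$, take a product of $j$ regular simplices of dimensions at most $\lceil d/j\rceil$. A regular $k$-simplex with inradius $1$ has diameter at most $2k$. Comparing volumes of balls shows that its angles are at least $(2k)^{-k}$. The product thus has $\log(1/\omega)\le d\log(2\lceil d/j\rceil)$. ∎

**Corollary 3.4.** *(i) There is an absolute $c>0$ with the following property. On every polytope in $\mathbb R^d$ with $m$ facets, both $1-\alpha(A)$ and the spectral gap of the ball walk of any radius are at most $2\exp(-cd/\log(em/d))$.*

*(ii) Let $m_d>d$. There are polytopes in $\mathbb R^d$ with at most $m_d$ facets and $(1-\alpha)^{-1}$ polynomially bounded in $d$ if and only if*
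$$\liminf_{d\to\infty}\frac{\log m_d}{d/\log d}>0.$$

*Proof.* For hit-and-run, (i) and the necessity in (ii) follow from Theorem 2.3 and (3.1).

The probability that the ball walk moves is continuous on $\overline A$ and at most $\omega(v)$ at $v$. Testing with indicators of small neighbourhoods of $v$ shows that its gap is at most $\omega(v)$.

For sufficiency, the polytopes constructed for $m\ge2d$ lie between $B^d$ and $2\sqrt d\,B^d$. By (A1) they have $1-\beta\succ d^{-3}$, and Theorem 2.3 applies. ∎

### 3.4. Notes and remarks

The smallest solid angle of a simplex was estimated by Karasev, Kynčl, Paták, Patáková and Tancer [KKPPT]. Our argument for $m$ close to $d$ likewise passes to the normal cones. It uses the spherical Blaschke–Santaló inequality [GHS], derived from isoperimetry. Counting vertices in this way becomes ineffective when $m$ is much larger than $d$.

The relations for $\mathbf Ek$ and $\mathbf E|W-bu|^2$ in Lemma 3.1 come from shape-restricted regression [MW]. The quantity $\mathbf E|\Pi G|^2$ is the statistical dimension of [ALMT]. Sparse approximation followed by counting is in the spirit of Maurey's method; compare [CP]. Lemma 3.2 uses the Freudenthal–Kuhn triangulation. We know of no earlier determination of the order of $\log(1/\omega(d,m))$ for general $m$.

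## 4. Error bounds

In this section $A$ has diameter at most $D$ and contains a unit ball $B$, in which the chain starts. By (A1), $\beta\le1-1/\tau$. Put
$$V=\frac{\operatorname{vol}A}{\operatorname{vol}B}\le D^d,\qquad N=n+n_0,\qquad\Gamma=\sum_{k=n_0}^{N-1}P^k\mathbf 1_B .$$
By reversibility, $V\Gamma$ is the sum of the $\mu$-densities of $X_{n_0+1},\dots,X_N$. The function $\Gamma(x)$ also counts expected visits to $B$ by a chain started at $x$. This is how starting points deep in a corner enter the error.

**Lemma 4.1.** *Write $E_p=E_p(A,n,n_0)$.*

*(i) For $2\le p\le4$ we have $E_p\le16\tau\,n^{-1}\|V\Gamma\|_q^{1/2}$.*

*(ii) If $p\ge2$ and $\Gamma\ge b$ on a set of $\mu$-measure $u>0$, then $E_p\ge u^{1/(2q)}\big(\sqrt{Vb}/n-\sqrt u\big)$.*

*(iii) For all $p\ge2$ we have $E_p^2\ge1/n$.*

*Proof.* (i) Let $\|f\|_p\le1$ and $h=\sum_{j\ge0}(P^j-S)f$. By (A2), $\|h\|_p\le4/(1-\sqrt\beta)\le8\tau$. Since $f-S(f)=h-Ph$,
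$$n\big(S_{n,n_0}(f)-S(f)\big)=h(X_{n_0+1})+\sum_{j=n_0+2}^N\big(h(X_j)-Ph(X_{j-1})\big)-Ph(X_N).$$
The terms before the last are orthogonal, and their second moments sum to at most $\int V\Gamma h^2d\mu$. The last term has second moment at most $\int V\Gamma(Ph)^2d\mu$. By Hölder's inequality, each integral is at most $\|V\Gamma\|_q\|h\|_p^2$.

(ii) Let $f$ be $u^{-1/p}$ times the indicator of the set. Dropping the non-negative cross terms gives $\mathbf E\,S_{n,n_0}(f)^2\ge Vb\,u^{1/q}/n^2$. Also $S(f)=u^{1/(2q)}\sqrt u$. Apply the triangle inequality.

(iii) Divide $A$ into $k$ cells of equal measure, and give $f$ independent random signs on them. Let $\hat\mu_i$ be the fraction of the sample in cell $i$. Averaged over the signs, the squared error is $\mathbf E\sum_i(\hat\mu_i-1/k)^2\ge1/n-1/k$. Let $k\to\infty$. ∎

### 4.1. Upper bound

**Proposition 4.2.** *For $n_0\ge1$ and $2\le q<\infty$,*
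$$\|V\Gamma\|_\infty\le5n+\frac{d\tau^2D^d}{n_0},\qquad\|V\Gamma\|_q\le n\big(1+D^de^{-2n_0/(q\tau)}\big).$$

*Proof.* The function $P^k(V\mathbf 1_B-1)$ has supremum norm at most $V$ and $L_2$-norm at most $V\beta^k$. Its $L_q$-norm is thus at most $V\beta^{2k/q}$, which proves the second bound.

For the first, let $z$ be the centre of $B$. For $x\in B$ write $x-z=|x-z|w$ with a unit vector $w$. Then, for unit $\theta$,
$$\operatorname{dist}(z,x+\mathbb R\theta)^2\le1-\langle\theta,w\rangle^2. \tag{4.1}$$
In particular $\ell(x,\theta)\ge2|\langle\theta,w\rangle|$. By (A3), $\ell(x,\theta)\ge1/(4\sqrt d)$ with probability at least $\frac34$. With $\delta=1/(24\sqrt d)$, inequality (2.2) gives $K_\delta(x,A)\ge\frac14$ on $B$, and $K_\delta(x,\cdot)\le\kappa\mu$ for $\kappa=(24\sqrt dD)^d$.

Let $\Gamma_0=\sum_{k<n}P^k\mathbf 1_B$ and $\Gamma^*=\sup_A\Gamma_0$. Stopping at the first visit to $B$ shows that $\Gamma^*=\sup_B\Gamma_0$. For $x\in B$,
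$$\Gamma_0(x)\le1+P\Gamma_0(x)\le1+\tfrac34\Gamma^*+\sum_{k<n}\min\{1,V^{-1}+\sqrt\kappa\beta^k\}.$$
The sum is at most $n/V+1+\tau(1+\log\kappa)$. Hence $\Gamma^*\le4n/V+\tau^2$.

By (2.1), $P(x,\cdot)\ge\gamma\mu$ for all $x$, where $\gamma=V/(dD^d)$. Therefore
$$\Gamma=P^{n_0}\Gamma_0\le S(\Gamma_0)+e^{-\gamma n_0}\Gamma^*.$$
Since $S(\Gamma_0)=n/V$, we obtain $V\Gamma\le5n+\tau^2V/(\gamma n_0)$. ∎

### 4.2. Lower bound

We now let the ball fill the cross-section of a sharp cone. A chain started very near the apex drifts outwards through $B$. By choosing the depth of the start, we can time this passage to fall into the averaging window.

**Proposition 4.3.** *Let $B=z+B^d$ with $|z|=R>1$, and let $C=\bigcup_{s>0}sB$ have solid angle $\omega$. Suppose that $B\subset A\subset C$, that $0\in\partial A$, and that $\omega\le1/(4\max\{N,\tau\})$. Then, for all $p\ge2$,*
$$E_p(A,n,n_0)^2\ge\frac V{\tau^{34}\,nN}\,\exp(-\tau^9N/q).$$

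*Proof.* The tangent cone at $0$ is $C$. It is circular with half-angle $\phi$, where $\sin\phi=1/R$. Let $(Y_j)$ be the cone chain. By Lemma 2.1, its operator on $L_2(C,dx)$ has norm at most
$$\frac{1-1/\tau}{1-1/(2\tau)}\le e^{-1/(2\tau)}. \tag{4.2}$$
Given the past, the probability of a move with direction in a given set is at most twice the $\sigma$-measure of that set.

*Step 1: the size of one step.* By (A3), $\frac12\le1-2\omega\le2\sqrt d\cos\phi$. Hence $R-1\ge\frac12\cos^2\phi\ge1/(32d)$. Every ray of $C$ meets $B$, so the gauge $\|x\|=\inf\{s>0:x\in sA\}$ satisfies
$$|x|/D\le\|x\|\le32d\,|x|,\qquad x\in C.$$

For a unit vector $\theta$ put $a(\theta)=\operatorname{dist}(\theta,C\cup-C)\le1$. The cone chain uses only directions with $a(\theta)>0$. If $x$ and $y=x+s\theta$ lie in $C$ and $s\ne0$, then $a(\theta)\le|y/s-\theta|=|x|/|s|$. Together with (A3) this gives
$$|y|\le\frac{2|x|}{a(\theta)},\qquad\sigma(0<a\le s)\le2s\sqrt d\quad(s>0). \tag{4.3}$$

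Let $\xi_j=\log\|Y_j\|$ and $\zeta_j=(\xi_j-\xi_{j-1})_+$. A move in direction $\theta$ has $e^{\zeta_j}\le64dD/a(\theta)$. Thus $\Pr(\zeta_j>u)\le256d^{3/2}De^{-u}$ for $u\ge0$, and
$$\mathbf E\zeta_j^2\le\tau. \tag{4.4}$$

*Step 2: there are many records.* Put $T=\tau^3N$ and $m_j=\max\{0,\xi_1,\dots,\xi_j\}$, with $m_0=0\ge\xi_0$. Let $I_j$ be the event $\{\xi_j>m_{j-1}\}$. Then $m_j-m_{j-1}\le\mathbf 1_{I_j}\zeta_j$, and so $\mathbf Em_j\le j\sqrt\tau$.

By (4.2) and the Cauchy–Schwarz inequality,
$$\Pr(Y_T\in e^uA)\le e^{-T/(2\tau)}e^{du/2}.$$
For $u=T/(2d\tau)$ this is at most $\frac12$. Hence
$$\mathbf E(m_T-m_N)\ge\frac T{4d\tau}-N\sqrt\tau\ge2T\tau^{-3/2}.$$
Another use of Cauchy–Schwarz, with (4.4), yields
$$\sum_{j=N+1}^T\Pr(I_j)\ge4T\tau^{-4}. \tag{4.5}$$

*Step 3: the ray through a new state meets $B$ well.* Define the dilation invariant function
$$J(y)=\int_0^\infty\mathbf 1_B(\lambda y)\,\frac{d\lambda}\lambda .$$
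Let $y$ make the angle $\psi<\phi$ with $z$. Its ray meets $B$ in a segment of length
$$2R\sqrt{\sin(\phi-\psi)\sin(\phi+\psi)}\ge2\sin(\phi-\psi).$$
This segment lies within distance $D$ of the origin. Hence
$$J(y)\ge\frac{2\operatorname{dist}(y,\partial C)}{D|y|}.$$

Consider a move from $x$ to $y$. By dilation we may assume $x\in B$. Let $s=\tau^{-5}$, and let $w$ be as in (4.1). By (A3) and (4.3), the probability of a move with $a(\theta)\le s$ or $|\langle\theta,w\rangle|\le s$ is at most $8s\sqrt d$.

For all other directions, $|y|\le2D/s$, and by (4.1) the chord contains a point at distance at least $s^2/2$ from $\partial C$. This distance is concave along the chord. So it is at least $s^3/2$ outside a fraction $s$ of the chord, and there $J(y)\ge s^4/(2D^2)\ge\tau^{-21}$. Since a record requires a move,
$$\Pr\big(I_j,\ J(Y_j)<\tau^{-21}\big)\le9s\sqrt d\le\tau^{-4}. \tag{4.6}$$

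*Step 4: choice of the scale.* Markov's inequality gives $\Pr(m_T>\tau^5T)\le\tau^{-4}$. If $\lambda Y_j\in B$, then $1/(32dD)\le\lambda\|Y_j\|<1$. On $I_j\cap\{m_T\le\tau^5T\}$ this forces $\lambda\in[e^{-2\tau^5T},1]$. By (4.5) and (4.6),
$$\int_{e^{-2\tau^5T}}^1\ \sum_{j=N+1}^T\Pr(I_j,\ \lambda Y_j\in B)\,\frac{d\lambda}\lambda\ge2T\tau^{-25}.$$
Fix a $\lambda$ in this interval for which the sum is at least $\tau^{-30}$.

*Step 5: return to $A$.* On $I_j\cap\{\lambda Y_j\in B\}$, all of $\lambda Y_0,\dots,\lambda Y_j$ have gauge less than $1$ and so lie in $A$. Extend functions on $A$ by zero. For $k<N<j$ we have $(1-2t\omega)^k\ge\frac12$, and Lemma 2.1 gives
$$\Pr(I_j,\ \lambda Y_j\in B)\le2\,\mathbf E\,(P^k\mathbf 1_B)(\lambda Y_{j-k}).$$
Summing over $n_0\le k<N$ and $N<j\le T$ shows that
$$n\tau^{-30}\le2\sum_{i=1}^T\mathbf E\,\Gamma(\lambda Y_i).$$
So for some $i$ we have $\mathbf E\,\Gamma(\lambda Y_i)\ge2b$, where $b=n/(4\tau^{33}N)$. As $\Gamma\le n$, it follows that $\Pr(\Gamma(\lambda Y_i)\ge b)\ge b/n$.

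The kernel of the cone chain is symmetric and Markov. Hence $Y_i$, like $Y_0$, has Lebesgue density at most $1/\operatorname{vol}A$. Consequently
$$\mu(\Gamma\ge b)\ge\lambda^db/n\ge e^{-\tau^9N}=:u .$$
Apply Lemma 4.1(ii) to a subset of measure exactly $u$. Since $Vb/n^2\ge4u$, we obtain $E_p^2\ge u^{1/q}Vb/(4n^2)$, which implies the claim. ∎

### 4.3. Burn-in and total cost

**Theorem 4.4.** *Let $p\in[2,\infty]$ and $\varepsilon\in(0,1]$. Every convex body $A\supset B^d$ of diameter at most $D$ has $N_p(A,\varepsilon)\le\tau^4\Psi(D)$. Conversely:*

*(i) If $D\ge8$, some such body has $N_p(A,\varepsilon)\ge\tau^{-19}\Psi(D)$.*

*(ii) If $r>1$ and $D=2r$, some body $B^d\subset A\subset rB^d$ has $N_p(A,\varepsilon)\ge\tau^{-19}\Psi(r)$.*

*Proof.* For the upper bound take $n=n_0=\lceil\tau^3\Psi(D)\rceil$, and note that $E_p$ is non-increasing in $p$.

If the minimum in $\Psi(D)$ is $q$, Proposition 4.2 gives $\|V\Gamma\|_{\max\{q,2\}}\le2n$. Lemma 4.1(i) with exponent $\min\{p,4\}$ then gives $E_p^2\le512\tau^2/n\le\varepsilon^2$. Otherwise,
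$$E_p^2\le E_2^2\le256\tau^2\Big(\frac5n+\frac{d\tau^2D^d}{n^3}\Big)\le\varepsilon^2 .$$

For the lower bounds let $\varrho=D$ in (i) and $\varrho=r$ in (ii). Put $Z=(\varrho^d/\varepsilon^2)^{1/3}$. Lemma 4.1(iii) gives $N_p\ge\varepsilon^{-2}$ for every body, which suffices if $Z\le\varepsilon^{-2}$.

Otherwise $R=Z^{1/d}$ satisfies $\varrho^{1/3}\le R<\sqrt\varrho$. Let $B$ and $C$ be as in Proposition 4.3. By (A3),
$$\frac1{2dZ}\le\omega\le\frac D{2Z}.$$

In (i) take $A=C\cap DB^d$. It contains $B$ because $R+1\le D$. Since $R\ge2$, the half-angle is at most $\pi/6$, so the diameter is at most $D$. In (ii) take $A=C\cap(z+rB^d)$, which contains $z+(C\cap rB^d)$.

In both cases $A-z$ belongs to the required class, and
$$V\ge\omega\varrho^d\ge\frac{\varepsilon^2Z^2}{2d}.$$
If $N\le\tau^{-18}\min\{q,Z\}$, then Proposition 4.3 applies and gives
$$E_p^2\ge\frac{\varepsilon^2Z^2}{2ed\,\tau^{34}N^2}>\varepsilon^2 .$$
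Hence $N_p\ge\max\{\varepsilon^{-2},\tau^{-18}\min\{q,Z\}\}\ge\tau^{-19}\Psi(\varrho)$. ∎

### 4.4. Notes and remarks

The exponent $1/3$ comes from a balance. A corner of angle about $1/N$ retains its influence for $N$ steps. It permits a volume ratio $V\approx D^d/N$, and the resulting squared error is about $V/N^2$.

The branch $p/(p-2)$ of the upper bound is essentially [Ru, Theorems 3.41 and 4.12]. The martingale decomposition in Lemma 4.1 is standard. Proposition 4.3 and the matching upper bound with exponent $1/3$ appear to be new.

Theorem 4.4 concerns the plain average under the mean square criterion, and its lower bound is caused by rare large values. It is not a lower bound for the integration problem itself. Indeed, $|S(f)|\le1$ when $\|f\|_2\le1$, so one may truncate the output to $[-1,1]$. The stationary mean square error is at most $2\tau/n$ by [Ru, Corollary 3.27]. Comparison in total variation then bounds the mean square error of the truncated output by
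$$2\tau/n+2D^{d/2}\beta^{n_0}.$$
At $p=2$, this truncation thus reduces the worst-case cost from exponential to polynomial.

## Appendix

**(A1) Spectral gap.** If $A$ contains a unit ball and has diameter at most $D$, then $1-\beta\ge2^{-52}(dD)^{-2}$. For $t=\frac12$ this is [Ru, Proposition 4.11], based on [LV]. It extends to $t\in[\frac12,1]$ because $H$ is positive semi-definite [RU].

**(A2) Operator norms** [Ru, Propositions 3.17 and 3.24]. For $2\le p<\infty$,
$$\|P^j-S\|_{L_p\to L_p}\le4\beta^{2j/p}.$$
For reversible $P$, uniform ergodicity with $(\alpha,M)$ for almost every starting point is equivalent to $\|P^j-S\|_{L_1\to L_1}\le2M\alpha^j$ for all $j\ge1$. It implies $\beta\le\alpha$.

**(A3) Caps and bands.** A cap of angular radius $\phi\le\pi/2$ has $\sigma$-measure between $\frac1{2d}\sin^{d-1}\phi$ and $\frac12\sin^{d-1}\phi$. This follows by comparing it with its base disc and with the hemisphere over that disc.

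The angle between $\theta\sim\sigma$ and a fixed unit vector $w$ has density at most $\sqrt{d/(2\pi)}$. So two intervals of angles, each of length $\arcsin s$, have total measure at most $2s\sqrt d$. In particular $\sigma(|\langle\theta,w\rangle|\le s)\le2s\sqrt d$.

**(A4) Spherical isoperimetry** [Le]. Among subsets of the sphere of given measure, caps minimize the measure of every angular neighbourhood.

**(A5) Gaussian transport.** For a Borel set $U$ with $\Pr(G\in U)>0$,
$$\mathbf E\operatorname{dist}(G,U)^2\le2\log\frac1{\Pr(G\in U)}.$$
This is Talagrand's inequality [Ta], applied to the law of $G$ conditioned on $U$.
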